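# Optimal Row-Wise Recovery of Gram Matrices with Noisy and Missing Observations

Claude

*Autonomous unpublished manuscript*

In this paper we determine how much of a Gram matrix can be recovered when the data are too incomplete, or too noisy, for estimation in max norm. With no assumption of low rank or cluster structure, all but a few entries of every row can be recovered, and we find the exact order of their number. Section 1 states the results and compares them with earlier work. Section 2 constructs the estimator and lays out the proofs, whose details are in Sect. 3. Section 4 lists what remains open.

## 1 Main Results About Gram Matrix Recovery

The CoCoSSC algorithm [SI20, Chap. 9] clusters the columns $y_1,\dots,y_N$ of a matrix $Y\in\mathbb R^{n\times N}$ from corrupted observations. Following CoCoLasso [DZ17], it finds a positive semidefinite matrix that is entrywise close to $G=Y^\top Y$, and then runs Lasso self-regression on it.

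Section 9.5 of [SI20] suggests that the observation rate $n^{-1/2}$ is the limit for this problem, since max-norm estimation of $G$ ends there. Below that rate, a typical pair of points has no observed coordinate in common. We ask how many inner products are actually lost.

**Definition 1.1 (Row-Wise Error)** For an estimate $A$ of $G$, let $\mathrm{err}_m(A)$ be the maximum over $i$ of the $m$th largest of the numbers $|A_{ij}-G_{ij}|$, $j\in[N]$.

Thus $\mathrm{err}_1$ is the max-norm error. The inequality $\mathrm{err}_m(A)\le\epsilon$ says that every row has fewer than $m$ entries with error above $\epsilon$.

### 1.1 Arbitrary Data

**Definition 1.2 (Observation Models)** The matrix $Y$ is a fixed member of a class $\mathcal Y$.

- *Missing data model.* The class is given by $\|y_i\|_2\le1$ and $\|y_i\|_\infty^2\le\mu/n$, where $\mu\ge1$. Each entry is observed independently with probability $\rho$, and the observed positions are known. Put $\kappa=1/\rho$.
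- *Gaussian noise model.* The class is given by $\|y_i\|_2\le1$. Each entry is observed with independent $N(0,\sigma^2/n)$ noise, where $\sigma\ge1$. Put $\kappa=\sigma^2$ and $\mu=1$.

These are the observation models of [SI20], whose $\mu d$ is our $\mu$. The parameters $\rho,\mu,\sigma$ are known, and estimators may be randomized. Define

$$
\gamma=\sqrt{\frac{\mu\log N}{n}},\qquad \psi=\kappa\gamma,\qquad 
\epsilon_m=\max\Big\{\Big(\frac{\psi^2}{m}\Big)^{1/4},\ \sqrt{\psi\gamma}\Big\}. \tag{1.1}
$$

We assume $N\ge3$ and $\gamma\le1$ throughout. The letters $K,K_0,K_1,\dots$ and the symbol $\lesssim$ refer to absolute constants.

The quantity $\psi$ is the usual max-norm rate for the off-diagonal entries. We are interested in $\psi\ge1$, which means $\rho\le\sqrt{\mu\log N/n}$ or $\sigma\ge(n/\log N)^{1/4}$.

**Theorem 1.1 (Upper Bound)** *In either model there is an estimator $\widehat G\succeq0$ such that, for every $Y\in\mathcal Y$, with probability $1-O(N^{-10})$,*

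$$\mathrm{err}_m(\widehat G)\le K_0\,\epsilon_m\qquad\text{for all } m\in[N].$$

**Theorem 1.2 (Lower Bound)** *There are absolute constants $c>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, $\psi\ge1$, $\gamma\le c$ and $m\le N^{0.9}$. In either model, for every estimator $A$ there is $Y\in\mathcal Y$ such that, with probability at least $1/2$,*

$$\mathrm{err}_m(A)\ge c\min\{1,\epsilon_m\}.$$

**Remark 1.1** Take the missing data model and an accuracy $\epsilon\in(0,1)$. Suppose that each point reveals $n\rho\ge K\mu\epsilon^{-2}\log N$ coordinates on average. Then every row of $\widehat G$ is accurate to within $\epsilon$, apart from at most

$$
K\,\frac{\psi^2}{\epsilon^4}=K\,\frac{\mu\log N}{n\rho^2\epsilon^4} \tag{1.2}
$$

entries. For small $\epsilon$, this count is optimal up to a constant factor in the range of Theorem 1.2.

For example, let $\mu=1$, $\rho=n^{-0.6}$, $N=n^{10}$, and fix $\epsilon$. Only about an $n^{-0.2}$ fraction of the pairs are ever observed together. Yet only $O(n^{0.2}\log n)$ of the $n^{10}$ entries in each row are lost.

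Earlier guarantees in this regime rely on structure or control an aggregate error.

- Lounici [Lou14] gives spectral and Frobenius bounds in terms of the effective rank.
- One-sided matrix completion [CLV23, ZZNL26] recovers a low-rank $G$ in Frobenius norm, and [CLC+21] gives row-wise bounds for its eigenspace.
- Cai and Zhang [CZ16] treat bandable and sparse matrices. They ask what happens when some pairs are never observed together, and expect a positive answer under global structural assumptions.
- Closest in generality is Hansen's result [Han26] for a correlation matrix with independent entrywise noise. At noise level $\psi$, it gives a mean squared error of order $\psi/\sqrt N$ per entry.

A bound of the last kind allows $\psi\sqrt N/\epsilon^2$ errors above $\epsilon$ in an average row. The count (1.2) holds in every row and depends on $N$ only through $\log N$. As a fraction of the row, it is the square of the earlier count.

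### 1.2 The Non-Uniform Semi-Random Model

On union-of-subspaces data with large clusters, the same estimator loses no entries at all.

**Definition 1.3 (Non-Uniform Semi-Random Model, [SI20])** Each cluster lies in a fixed subspace of dimension at most $d$. Its points are i.i.d. on the unit sphere of that subspace, with density between $\underline C$ and $\overline C$ times the uniform density. In the missing data model, all unit vectors $y$ of the subspaces satisfy $\|y\|_\infty^2\le\mu/n$.

Let $\tilde\mu$ be the largest $|\langle y_i,y_j\rangle|$ over points in different clusters. The second step of CoCoSSC, applied to $\widehat G$, computes for each $i$ a solution of

$$
\min_{c\in\mathbb R^N,\ c_i=0}\ \|c\|_1+\frac\lambda2(\mathbf e_i-c)^\top\widehat G(\mathbf e_i-c). \tag{1.3}
$$

The *subspace detection property* [WX16] holds if, for each $i$, every solution is non-zero and supported on the cluster of $i$.

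**Corollary 1.1** *Suppose that every cluster has more than $m$ points, where $m\ge Kd\log N/\underline C^2$. Put $R=2\sqrt d/\underline C$. In either observation model, with probability $1-O(N^{-10})$,*

$$\|\widehat G-G\|_{\max}\le 5K_0R^2\epsilon_m .$$

*On the same event, if $\tilde\mu+5K_0R^2\epsilon_m\le 1/(8R^2)$, then (1.3) with $\lambda=2R$ has the subspace detection property.*

**Remark 1.2** The condition on $\tilde\mu$ has the same form as in Eq. (9.6) of [SI20]. For fixed $d$, $\mu$ and $\underline C$, the remaining requirement in the missing data model is that $\rho$ exceed a constant multiple of

$$\sqrt{\frac{\log N}{nm}}+\frac{\log N}{n},$$

whatever the number of subspaces. So for large clusters, $n^{-1/2}$ is a statistical barrier neither for subspace detection nor for max-norm estimation. Related gains from large clusters are known for Gaussian mixtures [EGV24].

### 1.3 Polynomial-Time Estimators

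The estimator of Theorem 1.1 takes exponential time. The next three results, all for the missing data model, describe the cost of efficiency.

**Theorem 1.3 (A Polynomial-Time Bound)** *Suppose $N\le n/\mu$. There is a polynomial-time estimator $A$ such that, for every $Y\in\mathcal Y$, with probability $1-O(N^{-10})$,*

$$\mathrm{err}_m(A)\lesssim(\log n)^{5/4}\Big(\frac{\psi^2N}{m^2}\Big)^{1/4}\qquad\text{for all } m\in[N].$$

**Theorem 1.4 (Reduction from Planted Clique)** *Fix $1/2<\alpha<1$, $0<\beta<\alpha$ and $0<\delta<1/2$. Let $\mu=1$, $\rho=n^{-\alpha}$, $N=\lfloor n^\beta\rfloor$ and $m=\lceil N^{1/2-\delta}\rceil$. There is $\theta=\theta(\alpha,\beta)>0$ for which the following holds. Suppose a polynomial-time estimator has $\mathrm{err}_m\le\theta/3$ with probability $1-o(1)$, uniformly over $\mathcal Y$. Then a planted clique of size $2m+1$ in $\mathcal G(N,1/2)$ can be detected in randomized polynomial time with vanishing error.*

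The planted clique conjecture says that such a test does not exist. Under that conjecture, $n^{-1/2}$ is a computational threshold. As $\alpha$ passes $1/2$, the optimal number of lost entries per row grows gradually, like $n^{2\alpha-1}\log N$. For efficient estimators it jumps to at least $N^{1/2-o(1)}$.

The full rate of Theorem 1.3 is matched, up to logarithms, in the low-degree framework [KWB19]. This is evidence of hardness rather than a bound for all algorithms.

**Proposition 1.1** *Let $m\to\infty$, $m\le N/4$, $\theta\le1$, $\gamma=o(\theta)$ and $D\ge1$. Suppose that*

$$\frac{\log N}{\psi^2}\Big(D+\frac{\theta^4m^2}{N}\Big)\to0 .$$

*There are two priors on $\mathcal Y$, with data laws $\mathbb P$ and $\mathbb Q$, such that:*

1. *Any estimator with $\mathrm{err}_m\le\theta/5$ with probability $1-o(1)$, uniformly over $\mathcal Y$, distinguishes $\mathbb P$ from $\mathbb Q$ by thresholding.*
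2. *The supremum of $\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$ over polynomials $f$ of degree at most $D$ in the zero-filled data tends to $1$.*

## 2 Proofs

This section gives the framework. The lemmas and the remaining theorems are proved in Sect. 3.

The estimator works with signed averages of $m$ points. There are up to $(2N)^m$ of them, but pooling reduces the noise enough to estimate all their mutual distances. From these distances we find a small net, and we measure each point only against that net.

Building an empirical cover on one part of the data and testing on another is an idea from learning theory [BK96]. The size of the net comes from Maurey's argument [Pis81].

### 2.1 Pooled Points and Noise Characterization

We first turn the data into four independent copies $X^{(s)}=Y+Z^{(s)}$, $s=1,\dots,4$, by standard devices.

In the Gaussian noise model, draw independent matrices $W_1,\dots,W_4$ with $N(0,4\sigma^2/n)$ entries. Add $W_s-\frac14\sum_tW_t$ to the data to get copy $s$. The resulting $Z^{(s)}$ are independent, with $N(0,4\sigma^2/n)$ entries.

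In the missing data model, any number $q$ of copies can be made. Let $\rho'=1-(1-\rho)^{1/q}\ge\rho/q$. Assign each observed entry to the copies according to $q$ independent Bernoulli$(\rho')$ variables, conditioned on not all being zero. This yields $q$ independent masks of rate $\rho'$. The matrix $X^{(s)}$ equals $Y_{kj}/\rho'$ at the positions observed in copy $s$, and zero elsewhere. We take $q=4$ unless stated otherwise.

Let $\mathcal M=\{m\in[N]:\epsilon_m\le1\}$. If $\mathcal M$ is empty, $\widehat G=0$ satisfies Theorem 1.1 and Corollary 1.1, so we assume that it is not. Let $\mathcal V_m\subset\mathbb R^N$ be the set of vectors with exactly $m$ non-zero entries, each equal to $\pm1/m$.

**Definition 2.1 (Pooled Points)** For $a\in\mathcal V_m$ and $s\in\{1,2\}$, define $\xi^{(s)}(a)\in\mathbb R^n$ as follows.

In the Gaussian noise model, $\xi^{(s)}(a)=X^{(s)}a$.

In the missing data model, fix a partition of the support of $a$ into at most $1+2m\rho'$ groups $I$, each of size at most $1/\rho'$. Let $O_{kI}$ be the set of $j\in I$ for which $Y_{kj}$ is observed in copy $s$. Put $\varphi_I=1-(1-\rho')^{|I|}$ and

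$$
\eta_{kI}=\frac{|I|}{\varphi_I}\cdot\frac1{|O_{kI}|}\sum_{j\in O_{kI}}a_jY_{kj},\qquad \xi^{(s)}_k(a)=\sum_I\eta_{kI},
$$

with $\eta_{kI}=0$ when $O_{kI}$ is empty.

The plain average $X^{(s)}a$ is unsuitable for missing data, because for some $a$ all $m$ points are observed at one coordinate. Dividing by the observed count removes these spikes. This is Hájek's ratio estimator, whose unbiasedness under Bernoulli masks is also used in [ZZNL26].

Estimate distances by

$$\hat d(a,a')=\big\langle\xi^{(1)}(a)-\xi^{(1)}(a'),\ \xi^{(2)}(a)-\xi^{(2)}(a')\big\rangle_+^{1/2}.$$

**Lemma 2.1** *There is $K_1\ge1$ such that, with probability $1-O(N^{-10})$, for all $m\in\mathcal M$ and $a,a'\in\mathcal V_m$,*

$$\big|\hat d(a,a')-\|Ya-Ya'\|_2\big|\le K_1\epsilon_m. \tag{2.1}$$

### 2.2 Nets and Feasibility of Pre-Processing

For $m\in\mathcal M$, build a set $\mathcal T_m$ by scanning $\mathcal V_m$ in a fixed order. If some $a'$ already in $\mathcal T_m$ has $\hat d(a,a')\le3K_1\epsilon_m$, put $\pi_m(a)=a'$. Otherwise add $a$ to $\mathcal T_m$ and put $\pi_m(a)=a$.

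**Lemma 2.2** *If (2.1) holds, then $\log|\mathcal T_m|\le4\epsilon_m^{-2}\log N$, and $\|Ya-Y\pi_m(a)\|_2\le4K_1\epsilon_m$ for all $a\in\mathcal V_m$.*

**Lemma 2.3** *With probability $1-O(N^{-10})$, for all $i\in[N]$, $m\in\mathcal M$ and $a\in\mathcal T_m$,*

$$\big|\langle x_i^{(3)},X^{(4)}a\rangle-\langle y_i,Ya\rangle\big|\le K_2\epsilon_m .$$

*In the missing data model we also have $\big|\rho'\|x_i^{(3)}\|_2^2-G_{ii}\big|\le K_2\sqrt{\psi\gamma}$ for all $i$.*

**Definition 2.2 (The Estimator)** Let $K_3=K_2+4K_1$. Let $S$ be the set of matrices $A\succeq0$ with all $A_{ii}\le1$ and

$$\big|\mathbf e_i^\top Aa-\langle x_i^{(3)},X^{(4)}\pi_m(a)\rangle\big|\le K_3\epsilon_m\qquad(i\in[N],\ m\in\mathcal M,\ a\in\mathcal V_m).$$

In the missing data model we also require $\big|A_{ii}-\rho'\|x_i^{(3)}\|_2^2\big|\le K_2\sqrt{\psi\gamma}$. The estimator $\widehat G$ is any member of $S$, or zero if $S$ is empty.

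*Proof of Theorem 1.1* Work on the events of Lemmas 2.1 and 2.3. We have $\mathbf e_i^\top Ga=\langle y_i,Ya\rangle$ and $\|y_i\|_2\le1$, so Lemmas 2.2 and 2.3 show that $G\in S$.

Put $\Delta=\widehat G-G$ and $K_0=2K_3$. Since both matrices lie in $S$,

$$|\mathbf e_i^\top\Delta a|\le K_0\epsilon_m\qquad(i\in[N],\ a\in\mathcal V_m) \tag{2.2}$$

for $m\in\mathcal M$. For other $m$, (2.2) holds because $|\Delta_{ij}|\le2$.

The maximum of the left side over $a\in\mathcal V_m$ is the mean of the $m$ largest errors in row $i$. This is at least the $m$th largest error. □

### 2.3 Deterministic Success Conditions

Positive semidefiniteness removes the exceptional entries when each point is a well-spread combination of other points.

**Definition 2.3 (Flat Self-Expression)** The data are *$(R,m)$-flat* if $y_i=Ya_i$ for every $i$, where $a_i\in\mathbb R^N$ is supported on $m$ other points of the cluster of $i$ and $\|a_i\|_\infty\le R/m$.

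**Lemma 2.4** *Let the data be $(R,m)$-flat and $\widehat G\succeq0$. If (2.2) holds and $\Delta_{ii}\le K_0\epsilon_m$ for all $i$, then $\|\Delta\|_{\max}\le2(1+R)^2K_0\epsilon_m$.*

**Lemma 2.5** *Let the data be $(R,m)$-flat unit vectors with $R\ge2$, and let $\widehat G\succeq0$. If $\tilde\mu+\|\Delta\|_{\max}\le1/(8R^2)$, then (1.3) with $\lambda=2R$ has the subspace detection property.*

**Lemma 2.6** *Under the hypothesis on cluster sizes in Corollary 1.1, the data are $(2\sqrt d/\underline C,\,m)$-flat with probability $1-O(N^{-10})$.*

*Proof of Corollary 1.1* In the missing data model, Definition 2.2 gives $\Delta_{ii}\le2K_2\sqrt{\psi\gamma}\le K_0\epsilon_m$. In the Gaussian noise model, $\widehat G_{ii}\le1=G_{ii}$.

Since $\underline C\le1$, we have $R\ge2$ and hence $2(1+R)^2\le5R^2$. Now apply Lemmas 2.4–2.6. □

### 2.4 Hard Instances

Write $b=\sqrt{\mu/n}$, $n'=\lfloor n/\mu\rfloor$ and $\omega=n'b^2\in[1/2,1]$. All the lower bounds use one family of spiked priors, of the kind familiar from sparse PCA [BR13].

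**Definition 2.4 (Spiked Priors)** Given $w\in[-1,1]^N$, draw $u$ uniformly from $\{\pm1\}^{n'}$. Rows $k>n'$ of $Y$ are zero. For $k\le n'$:

- in the Gaussian noise model, $Y_{kj}=bu_kw_j$;
- in the missing data model, the $Y_{kj}\in\{\pm b\}$ are independent given $u$, with means $bu_kw_j$.

Then $Y\in\mathcal Y$. We write $\mathbb P_w$ for the law of the data.

**Lemma 2.7**

(a) *With probability $1-O(N^{-10})$, $|G_{ij}-\omega w_iw_j|\le5\gamma$ for all $i\ne j$.*

(b) $\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\le\|w\|_2^4\log N/(2\psi^2)$.

(c) *If $w_i=0$ and $|t|\le1$, then $\mathrm{KL}(\mathbb P_{w+t\mathbf e_i}\|\mathbb P_w)\le t^2\log N/(\psi\gamma)$.*

## 3 Technical Details

We use Bernstein's inequality [BLM13, Theorem 2.10]. Let $U_k$ be independent and centered, with $\sum_k\mathbb E|U_k|^p\le\frac{p!}2vB^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-2e^{-t}$,

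$$\Big|\sum_kU_k\Big|\le\sqrt{2vt}+Bt .$$

The hypothesis holds if the total variance is at most $v$ and $|U_k|\le B$.

Since $b^2\log N=\gamma^2$, Eq. (1.1) gives

$$\frac{\kappa^2b^2\log N}{m}\le\epsilon_m^4,\qquad \kappa b^2\log N=\psi\gamma\le\epsilon_m^2. \tag{3.1}$$

**Proof of Lemma 2.1** Fix $m\in\mathcal M$. Write $\epsilon=\epsilon_m\le1$, $t=20m\log N$ and $\zeta^{(s)}(a)=\xi^{(s)}(a)-Ya$.

Fix $a,a'\in\mathcal V_m$ and a vector $u$, with $\|u\|_\infty\le2b$ in the missing data model. We claim that each of the bounds

$$|\langle u,\zeta^{(s)}(a)\rangle|\lesssim\epsilon\|u\|_2+\epsilon^2,\qquad|\langle\zeta^{(1)}(a),\zeta^{(2)}(a')\rangle|\lesssim\epsilon^2 \tag{3.2}$$

holds with probability at least $1-2e^{-t}$.

Consider missing data first. The set $O_{kI}$ is non-empty with probability $\varphi_I\ge|I|\rho'/2$. Given its size, it is a uniformly random subset of $I$. Hence, using Jensen's inequality for the last bound,

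$$
\mathbb E\eta_{kI}=\sum_{j\in I}a_jY_{kj},\qquad|\eta_{kI}|\le\frac{2b}{\rho'm},\qquad\mathbb E\eta_{kI}^2\le\frac2{\rho'm^2}\sum_{j\in I}Y_{kj}^2 .
$$

So $\zeta_k=\sum_I\bar\eta_{kI}$, where the $\bar\eta_{kI}=\eta_{kI}-\mathbb E\eta_{kI}$ are independent and $|\bar\eta_{kI}|\lesssim\kappa b/m$. The variances $v_k=\mathbb E\zeta_k^2$ satisfy

$$\max_kv_k\lesssim\kappa b^2/m,\qquad\sum_kv_k\lesssim\kappa/m. \tag{3.3}$$

Apply Bernstein's inequality to $\sum_{k,I}u_k\bar\eta_{kI}$, with $v\lesssim\|u\|_2^2\kappa b^2/m$ and $B\lesssim\kappa b^2/m$. By (3.1), this gives the first bound in (3.2).

For the second bound, recall that there are at most $1+2m\rho'$ groups. Therefore

$$\sum_I\bar\eta_{kI}^2\le W:=K\Big(\frac{\kappa^2b^2}{m^2}+\frac{\kappa b^2}{m}\Big).$$

Symmetrization and Khintchine's inequality give, for $p\ge2$,

$$\mathbb E|\zeta_k|^p\le(4p)^{p/2}\,\mathbb E\Big(\sum_I\bar\eta_{kI}^2\Big)^{p/2}\le(4p)^{p/2}W^{p/2-1}v_k. \tag{3.4}$$

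The two copies are independent. Writing $v_k'$ for the variances belonging to $a'$, we get

$$\mathbb E\big|\zeta_k^{(1)}(a)\,\zeta_k^{(2)}(a')\big|^p\le p!\,(4e)^pW^{p-2}v_kv_k'.$$

By (3.3), Bernstein's inequality applies with $v\lesssim\kappa^2b^2/m^2$ and $B\lesssim W$. By (3.1), $\sqrt{vt}\lesssim\epsilon^2$ and $Wt\lesssim\epsilon^4+\epsilon^2$. This proves the second bound.

In the Gaussian noise model the $\zeta_k$ are i.i.d. $N(0,4\kappa b^2/m)$. The first bound in (3.2) is a Gaussian tail bound. Since (3.3) and (3.4) hold, the second follows as before.

Now take $u=Ya-Ya'$, and let $Q$ be the inner product that defines $\hat d(a,a')$. The difference $Q-\|u\|_2^2$ is a signed sum of four terms of each type in (3.2). Thus

$$\big|Q_+-\|u\|_2^2\big|\lesssim\epsilon\|u\|_2+\epsilon^2 .$$

If $\|u\|_2\ge\epsilon$, divide by $\sqrt{Q_+}+\|u\|_2$. Otherwise use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. Either way (2.1) follows.

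The total failure probability is at most $\sum_m16(2N)^{2m}N^{-20m}=O(N^{-10})$. □

**Proof of Lemma 2.2** The second assertion follows from (2.1) and the construction. Also by (2.1), distinct $a,a'\in\mathcal T_m$ satisfy $\|Ya-Ya'\|_2>2\epsilon_m$.

Each $Ya$ is the mean of a distribution on $\{\pm y_j\}$. The average of $k$ independent draws from it is at mean squared distance at most $1/k$ from $Ya$.

Take $k=\lceil\epsilon_m^{-2}\rceil\le2\epsilon_m^{-2}$. Then all the points $Ya$ are covered by $(2N)^k$ balls of radius $\epsilon_m$. Each ball contains $Ya$ for at most one $a\in\mathcal T_m$. □

**Proof of Lemma 2.3** Condition on the first two copies and assume (2.1). The sets $\mathcal T_m$ are then fixed. We have

$$\langle x_i^{(3)},X^{(4)}a\rangle-\langle y_i,Ya\rangle=\langle z_i^{(3)},Ya\rangle+\langle x_i^{(3)},Z^{(4)}a\rangle. \tag{3.5}$$

The variable $\langle z_i^{(3)},y_j\rangle$ has variance $\lesssim\kappa b^2$. It is either Gaussian or a sum of independent centered terms of size $\lesssim\kappa b^2$. Since $\mathcal M$ is non-empty, $\psi\gamma\le1$. So with probability $1-O(N^{-10})$,

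$$\max_{i,j}|\langle z_i^{(3)},y_j\rangle|\lesssim\sqrt{\psi\gamma}\le\epsilon_m .$$

As $\|a\|_1=1$, this bounds the first term of (3.5) for all $a$ at once.

For missing data, $\rho'\|x_i^{(3)}\|_2^2=G_{ii}+\langle z_i^{(3)},y_i\rangle$. This proves the assertion about the diagonal, and also gives $\|x_i^{(3)}\|_2^2\lesssim\kappa$. In the Gaussian noise model, the same norm bound holds with probability $1-O(N^{-10})$ by a chi-square tail bound, since $n\ge\log N$ and $\kappa\ge1$.

Now condition on the third copy as well. The second term of (3.5) is $\sum_{k,j}X^{(3)}_{ki}a_jZ^{(4)}_{kj}$. Its variance is $\lesssim\kappa^2b^2/m$. It is either Gaussian or a sum of independent centered terms of size $\lesssim\kappa^2b^2/m$.

Take $t=16\epsilon_m^{-2}\log N$, which is at least $\log|\mathcal T_m|+12\log N$. By (3.1), $\kappa^2b^2t/m\le16\epsilon_m^2$. So the term is $\lesssim\epsilon_m$ with probability at least $1-2e^{-t}$. A union bound over $i$, $m$ and $a\in\mathcal T_m$ finishes the proof. □

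**Proof of Lemma 2.4** Put $\delta=K_0\epsilon_m$. Each $a_i/R$ lies in the convex hull of $\mathcal V_m$. So (2.2) gives $|\mathbf e_j^\top\Delta a_i|\le R\delta$ and $|a_j^\top\Delta a_i|\le R^2\delta$.

Let $h_i=\mathbf e_i-a_i$. Since $Gh_i=0$,

$$h_i^\top\widehat Gh_i=h_i^\top\Delta h_i\le(1+R)^2\delta .$$

The Cauchy–Schwarz inequality for $\widehat G\succeq0$ now gives $|h_i^\top\Delta h_j|=|h_i^\top\widehat Gh_j|\le(1+R)^2\delta$. The claim follows from the identity

$$\Delta_{ij}=h_i^\top\Delta h_j+a_i^\top\Delta\mathbf e_j+\mathbf e_i^\top\Delta a_j-a_i^\top\Delta a_j. \qquad□$$

**Proof of Lemma 2.5** We follow the dual certificate argument of [WX16, SI20]. Put $\delta=\|\Delta\|_{\max}$. Let $\tilde c$ minimize (1.3) among vectors supported on the cluster of $i$. Comparison with $a_i$ gives

$$\|\tilde c\|_1\le R+R(1+R)^2\delta\le\tfrac32R,$$

so $\|\mathbf e_i-\tilde c\|_1\le2R$. For $j$ outside the cluster,

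$$\lambda\,|\mathbf e_j^\top\widehat G(\mathbf e_i-\tilde c)|\le4R^2(\tilde\mu+\delta)<1 .$$

Thus $\tilde c$ satisfies the optimality conditions of the full problem. All minimizers share the same vector $\widehat G(\mathbf e_i-c)$, so all of them vanish outside the cluster.

Finally, $1=\langle y_i,Ya_i\rangle\le R\max_{j\ne i}|G_{ij}|$. Hence $\lambda\max_{j\ne i}|\widehat G_{ij}|\ge2-2R\delta>1$, and $c=0$ is not optimal. □

**Proof of Lemma 2.6** Fix $i$ and a set $T$ of $m$ other indices in its cluster. Let $u$ range over the unit vectors of the cluster's subspace.

For a uniform point $y$ of its sphere, the second and fourth moments and Hölder's inequality give $\mathbb E|\langle y,u\rangle|\ge(3d)^{-1/2}$. Under the cluster's own law, therefore, $\mathbb E|\langle y,u\rangle|\ge\underline C(3d)^{-1/2}$.

Consider

$$\sup_u\Big(\mathbb E|\langle y,u\rangle|-\frac1m\sum_{j\in T}|\langle y_j,u\rangle|\Big).$$

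By symmetrization and contraction, its mean is at most $2\,\mathbb E\|m^{-1}\sum_{j\in T}\pm y_j\|_2\le2/\sqrt m$, where the signs are independent and uniform. By the bounded differences inequality, it is $\lesssim\sqrt{\log N/m}$ with probability $1-N^{-11}$.

For large $K$ it follows that $m^{-1}\sum_{j\in T}|\langle y_j,u\rangle|\ge\underline C/(2\sqrt d)=1/R$ for all $u$. The left side is the support function of $\{\sum_{j\in T}t_jy_j:|t_j|\le1/m\}$. So this convex set contains $y_i/R$. Take a union bound over $i$. □

**Proof of Lemma 2.7** (a) In the Gaussian noise model there is no error. For missing data, $G_{ij}$ is a sum of $n'$ independent variables $\pm b^2$ with mean $b^2w_iw_j$. By Hoeffding's inequality, each pair fails with probability at most $2N^{-12.5}$.

(b) The first $n'$ rows of the data are i.i.d. Let $u,u'$ be independent uniform signs. For one row, $1+\chi^2$ equals $\mathbb E\exp(uu'\|w\|_2^2/\sigma^2)$ in the Gaussian noise model, and $\mathbb E\prod_j(1+\rho uu'w_j^2)$ in the missing data model.

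Both are at most $\cosh(\|w\|_2^2/\kappa)$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the total divergence is at most $n'\|w\|_2^4/(2\kappa^2)$. Now use $n'/\kappa^2\le\log N/\psi^2$.

(c) Revealing the vector $u$ can only increase the divergence. Given $u$, the laws differ only in column $i$, and each of its $n'$ entries contributes at most $t^2/\kappa$. Now use $n'/\kappa\le\log N/(\psi\gamma)$. □

**Proof of Theorem 1.2** We use Fano's inequality in the following form. Suppose the parameter is random and every data law is within divergence $I$ of one fixed law. Suppose also that each fixed guess is acceptable with prior probability at most $p$. Then an estimator is acceptable with probability at most $(I+\log2)/\log(1/p)$.

Put $\epsilon=\min\{1,\epsilon_m\}$. As $\psi\ge1$, we have $\epsilon\ge\sqrt\gamma$, so $\gamma\le\sqrt c\,\epsilon$. Choose $c$ small enough that $5\gamma+c\epsilon<\epsilon/64$.

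Let $\mathcal E$ be the event that Lemma 2.7(a) holds and $\mathrm{err}_m(A)<c\epsilon$. It suffices to give a prior under which $\Pr(\mathcal E)\le0.3$.

*Case 1: $m^{-1/2}\ge\gamma$.* Here $\epsilon^4\le\psi^2/m$ and $m\epsilon^2=\min\{m,\psi\sqrt m\}\ge1$. Let $T$ be a uniform $2m$-subset of $\{2,\dots,N\}$, and put

$$w=\tfrac14(\mathbf e_1+\epsilon\mathbf 1_T).$$

Then $\|w\|_2^2\le3m\epsilon^2/16$, so Lemma 2.7(b) gives $I\le0.018\,m\log N$.

On $\mathcal E$, the set $\{j\ge2:A_{1j}>\epsilon/64\}$ differs from $T$ in fewer than $m$ elements. For large $N$, a fixed set has this property with probability at most

$$\frac{(eN/m)^m}{(N/4m)^{2m}}=\Big(\frac{16em}{N}\Big)^m\le N^{-0.09m}.$$

Hence $\Pr(\mathcal E)\le0.3$ for large $N$.

*Case 2: $m^{-1/2}<\gamma$.* Here $\epsilon^2\le\psi\gamma$. Let $T=[2m]$, let $i$ be uniform outside $T$, and put $w=\mathbf 1_T+\frac\epsilon4\mathbf e_i$. Lemma 2.7(c) gives $I\le(\log N)/16$.

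On $\mathcal E$, the index $i$ is the only one outside $T$ with $A_{ij}>\epsilon/16$ for at least $m$ indices $j\in T$. Fano's inequality with $p=1/(N-2m)$ gives $\Pr(\mathcal E)\le0.3$ for large $N$. □

**Proof of Theorem 1.3** Split the data into $4J$ copies of rate $\rho'\ge\rho/(4J)$, where $J=\lceil100\log N\rceil$. Put

$$s=b/\rho'\lesssim\psi\sqrt{\log n},\qquad\tau^2=Ks\sqrt N\log^2n .$$

It suffices to estimate every row $g_i$ of $G$ to within $30\tau$ in $\ell_2$, because then $\mathrm{err}_m\le30\tau/\sqrt m$.

If $s>\sqrt N$, the zero estimate does this. So assume $s\le\sqrt N$. The hypothesis $Nb^2\le1$ gives $Nb^2/\rho'\le s\sqrt N$.

One run of the algorithm uses four copies. Let $M$ be the symmetric part of $X^{(1)\top}X^{(2)}$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $2\tau^2$. The run returns $\Pi X^{(4)\top}x_i^{(3)}$ for row $i$.

We use [Tro16, Theorem I]. For independent centered $N\times N$ matrices $S_k$,

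$$\mathbb E\Big\|\sum_kS_k\Big\|\lesssim\sqrt{v\log N}+L\log N,$$

where $v=\max\{\|\sum_k\mathbb ES_kS_k^\top\|,\|\sum_k\mathbb ES_k^\top S_k\|\}$ and $L^2=\mathbb E\max_k\|S_k\|^2$.

Let $f_k,f_k'\in\mathbb R^N$ be the $k$th rows of $X^{(1)},X^{(2)}$. Take $H=(G+\tau^2I)^{-1/2}$ and $S_k=H(f_kf_k'^\top-\mathbb Ef_kf_k'^\top)H$. We have $\mathbb E\|f_k\|_2^2\le Nb^2/\rho'$ and $\sum_k\mathbb Ef_kf_k^\top\preceq G+I/\rho'$. Therefore

$$v\le\frac{Nb^2}{\rho'\tau^2}\Big(1+\frac1{\rho'\tau^2}\Big)\le\frac2{K\log^2n}.$$

Also, $\|f_k\|_2^2$ is at most $s^2$ times the number of observed entries in row $k$. By Chernoff's bound, the largest of these counts has $L^2$ norm $\lesssim\rho'N+\log n$. So

$$L\lesssim\frac{s^2(\rho'N+\log n)}{\tau^2}\lesssim\frac1{K\log n}.$$

For large $K$, Markov's inequality now shows that, with probability at least $0.9$,

$$\tfrac12G-\tfrac12\tau^2I\preceq M\preceq\tfrac32G+\tfrac12\tau^2I .$$

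On this event, unit vectors $x$ in the range of $\Pi$ satisfy $x^\top Gx>\tau^2$. Since $\operatorname{tr}G\le N$, we get $\operatorname{rank}\Pi\le N/\tau^2$. Unit vectors in the kernel of $\Pi$ satisfy $x^\top Gx\le5\tau^2$. Hence

$$\|(I-\Pi)g_i\|_2\le\|(I-\Pi)Y^\top\|\le\sqrt5\,\tau .$$

Next, $X^{(4)\top}x_i^{(3)}-g_i=Y^\top z_i^{(3)}+Z^{(4)\top}x_i^{(3)}$, which is independent of $\Pi$. The first vector has mean squared norm at most $Nb^2/\rho'\le\tau^2$. The second has centered, uncorrelated coordinates of variance at most $s^2$. Its projection therefore has mean squared norm at most $s^2N/\tau^2\le\tau^2$.

By Markov's inequality, one run is within $10\tau$ of $g_i$ with probability at least $0.8$. By Hoeffding's inequality, with probability $1-O(N^{-10})$, more than half of the $J$ independent runs are this accurate for each $i$.

For each row, output a candidate that is within $20\tau$ of more than half of the candidates. Its error is at most $30\tau$. □

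**Proof of Theorem 1.4** Given a graph on $[N]$, we generate data. First draw a mask of rate $\rho$. The probability that some row has $h$ observed entries is at most $n(N\rho)^h$. The probability that some pair of columns is observed together $h$ times is at most $N^2(n\rho^2)^h$.

Fix $h=h(\alpha,\beta)$ so that both are $o(1)$, and assume that neither event occurs. Put $\nu=1/(2h)$, so that $(1+\nu)^h<2$.

The first step is a cloning of edges, as in [BBH19]. Let $P_\nu$ be the law of $h$ independent signs of mean $\nu$. For each edge, draw $h$ signs from $P_\nu$. For each non-edge, draw them from $2P_0-P_\nu$, which is a probability law.

Condition on the clique $T$, with $T=\emptyset$ under the null hypothesis. All the signs are then independent. They have mean $\nu$ for pairs inside $T$ and mean zero otherwise.

Consider a row with observed set $\Omega$. Take one unused sign $B_{ij}$ for each pair in $\Omega$. For each $I\subseteq\Omega$ of even size, fix a perfect matching $M(I)$ of $I$. Draw $x\in\{\pm1\}^\Omega$ with probability

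$$2^{-|\Omega|}\sum_{I\subseteq\Omega,\ |I|\text{ even}}\nu^{|I|}\prod_{\{i,j\}\in M(I)}B_{ij}\prod_{i\in I}x_i ,$$

and report $x/\sqrt n$ as the observed entries. This is a probability law, because the non-constant terms of the sum have total absolute value below $1$ and average to zero over $x$.

Averaging over the signs turns this probability into

$$2^{-|\Omega|}\sum_{I\subseteq\Omega\cap T,\ |I|\text{ even}}\nu^{3|I|/2}\prod_{i\in I}x_i .$$

This is the law of a row under $\mathbb P_w$ with $w=\nu^{3/2}\mathbf 1_T$, given its mask. Different rows use different signs and so are independent. The generated data are therefore within total variation $o(1)$ of $\mathbb P_w$.

Put $\theta=\nu^3$. By Lemma 2.7(a), with high probability $G_{ij}=\theta\,\mathbf 1\{i,j\in T\}+o(1)$ for all $i\ne j$. Run the estimator, and declare a clique if some row has at least $m$ off-diagonal entries above $\theta/2$. This test is correct with probability $1-o(1)$. □

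**Proof of Proposition 1.1** Let $\mathbb Q=\mathbb P_0$. Let $\mathbb P$ be the mixture of $\mathbb P_w$ over $w=(1,\theta v_2,\dots,\theta v_N)$. Here the $v_j$ are independent, equal to a uniform sign with probability $4m/N$, and zero otherwise.

With probability $1-o(1)$, at least $2m$ of the $v_j$ are non-zero. By Lemma 2.7(a), with high probability the number of $j\ge2$ with $|A_{1j}|>\theta/4$ is at least $m$ under $\mathbb P$ and less than $m$ under $\mathbb Q$. This proves the first assertion.

Let $\bar X_{kj}\in\{0,\pm1\}$ be the signs of the zero-filled data. The likelihood ratio is

$$\mathbb E_{u,w}\prod_{k\le n',\,j\le N}(1+u_kw_j\bar X_{kj}).$$

Under $\mathbb Q$, distinct multilinear monomials are orthogonal, and one of degree $t$ has squared norm $\rho^t$. Those of degree above $D$ are orthogonal to every polynomial of degree at most $D$.

Let $E$ range over sets of entries, and let $(u',w')$ be an independent copy of $(u,w)$. The square of the supremum in the second assertion is then

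$$\sum_{|E|\le D}\rho^{|E|}\Big(\mathbb E\prod_{(k,j)\in E}u_kw_j\Big)^2\le\sum_{t\le D}\frac{\rho^t}{t!}\,\mathbb E\langle u,u'\rangle^t\,\mathbb E\langle w,w'\rangle^t .$$

The inequality holds because expanding the right side only adds further squares. Its odd terms vanish, and $\mathbb E\langle u,u'\rangle^{2t}\le(2t-1)!!\,(n')^t$.

Let $B$ be the size of the common support of $v$ and $v'$. It is binomial with mean at most $16m^2/N$. Expanding $B^t$ in indicators gives $\mathbb EB^t\le(\mathbb EB+t)^t$.

By symmetry, the even moments of $\langle w,w'\rangle=1+\theta^2\langle v,v'\rangle$ do not change if the $1$ is replaced by an independent sign. Khintchine's and Minkowski's inequalities therefore give

$$\mathbb E\langle w,w'\rangle^{2t}\le(2t-1)!!\,\big(1+t+16\theta^4m^2/N\big)^t .$$

Finally, $((2t-1)!!)^2\le(2t)!$ and $n'\rho^2\le\log N/\psi^2$. So the square of the supremum lies between $1$ and

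$$\sum_{t\le D/2}\Big[\frac{\log N}{\psi^2}\Big(1+D+\frac{16\theta^4m^2}N\Big)\Big]^t=1+o(1). \qquad□$$

## 4 Concluding Remarks

Past the max-norm threshold, the Gram matrix is lost gradually: the $m$th largest error in each row can be held to order $\epsilon_m$, and in the range of Theorem 1.2 no estimator does better. Assuming planted clique hardness, the abrupt failure at $\rho\approx n^{-1/2}$ is computational.

Three questions remain. First, we have not determined the exact logarithmic factor for $m$ close to $N$, or the polynomial-time rate for $N>n/\mu$. Second, the dependence on $d$ in Corollary 1.1 has not been optimized. Third, our hardness results concern arbitrary data, so they do not decide whether the observation rate in Corollary 1.1 can be reached efficiently.
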